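\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\conv}{conv}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Hin}{\mathcal{H}_{\mathrm{in}}}
\newcommand{\Hout}{\mathcal{H}_{\mathrm{out}}}
\newcommand{\wc}{\mathsf{wc}}
\newcommand{\dec}{\mathsf{dec}}
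\newcommand{\opt}{\mathsf{opt}}
\newcommand{\zU}{\zeta_{\mathsf U}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\allowdisplaybreaks

\title{Universal recovery with error linear in the environment leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal recovery map for a quantum code corrects all the channels controlled by a given error set at once. For a finite error set on a finite-dimensional space, Elimelech, Albert and Barg (arXiv:2608.28962) obtained such a map with worst-case Bures error at most $\sqrt\zeta$, where $\zeta$ is the environment-leakage distance. In normalized diamond distance, their theorem gives error $\sqrt{2\zeta}$. We construct an explicit universal recovery map whose normalized diamond-distance error is at most $\zeta$. For every value of $\zeta$ in $[0,1]$, this is the best possible dimension-independent bound.

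We also give formulas that determine the optimal universal error within a factor of four, both in diamond distance and in worst-case infidelity. Finally, for a $K$-dimensional code and $S$ errors, we show that requiring a universal recovery map increases the optimal worst-case infidelity by a factor of at most $\min\{K,S\}$, and that this factor is optimal. The gap is also present for Pauli errors: there are qubit codes of constant rate that correct a linear number of errors with exponentially small infidelity when the channel is known, while every fixed recovery map has exponentially small worst-case fidelity on one of these errors.
\end{abstract}

\section{Introduction}

In exact quantum error correction (QEC), the decoder does not need to know the noise channel. If a code satisfies the Knill--Laflamme conditions for a set of errors, then one recovery map reverses all channels built from those errors \cite{KL}. Approximate quantum error correction (AQEC) tolerates a small recovery error in exchange for better codes \cite{LNCY}. Its basic results include the near-optimality of the Petz map \cite{BK}, the information--disturbance theorem \cite{KSW}, and the B\'eny--Oreshkov conditions \cite{BO}. Each of them treats one known channel.

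Elimelech, Albert and Barg introduced an error-set model for AQEC \cite{EAB1}. An error set $\cE$ determines a convex family of \emph{$\cE$-controlled} channels, and the \emph{environment-leakage distance} $\zeta=\zeta(\cE,Q)$ measures in diamond norm how far a code $Q$ is from the Knill--Laflamme conditions for $\cE$. In \cite{EAB2} they proved that a single recovery map corrects every controlled channel with worst-case Bures error at most $\sqrt\zeta$. This bounds the worst-case infidelity by $2\zeta$. It bounds the normalized diamond distance, which is the largest change in any measurement probability, only by $\sqrt{2\zeta}$. They also proved that under the average-case criterion a universal recovery map does as well as channel-adapted ones. The corresponding worst-case comparison was not determined.

For one known channel, the square root can be removed. Picozzi \cite{Pic} showed that a final unitary brings the diamond error of any recovery map down to its worst-case infidelity. That unitary depends on the channel, however, and the analogous statement for universal recovery is false (Remark~\ref{rem:rotation}). A different model of unknown noise, in which the decoder can query the channel, is studied in \cite{NoGo}.

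Our main result, Theorem~\ref{th:main}, is a universal recovery map with diamond error at most $\zeta$. As everywhere in this paper, the spaces are finite-dimensional and the error set is finite. The result improves the guarantee of \cite{EAB2} quadratically in diamond distance, and by a factor tending to two in infidelity as $\zeta\to0$. Erasure errors show that no dimension-independent bound is better. The map is the error-set Petz map with a filter inserted, and the filter is given in closed form by the solution of a semidefinite program for $\zeta$. In place of the continuity theorem for Stinespring dilations, the proof uses an operator inequality (Lemma~\ref{lem:key}) that also controls the coherent part of the residual error.

Small leakage is sufficient for universal recovery, but it is not necessary. Theorem~\ref{th:twosided} gives conditions that are both necessary and sufficient, up to a factor of four that does not depend on any dimension. We then compare universal and channel-adapted recovery in the worst case. For a $K$-dimensional code and $S$ errors, the supremum of the ratio of their infidelities is exactly $\min\{K,S\}$ (Theorem~\ref{th:price}). For Pauli errors we construct codes for which the channel-adapted error tends to zero while the universal error tends to one (Corollary~\ref{cor:pauli}).

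Section~\ref{sec:aqec} sets up the model. Section~\ref{sec:universal} constructs the recovery map and proves the sharp bound and the two-sided conditions. Section~\ref{sec:price} compares universal and channel-adapted recovery. Two auxiliary lemmas are proved in Appendix~\ref{app:aux}.

\section{Approximate quantum error correction}\label{sec:aqec}

We write $L(Q)$ and $\cD(Q)$ for the operators and the states on a space $Q$, $\norm{\cdot}_p$ for the Schatten norms, $\re G=(G+G^\dag)/2$, and $[S]=\{0,\dots,S-1\}$. For a channel $\Phi$ on $L(Q)$ with Kraus operators $F_j$, the \emph{worst-case infidelity} and the \emph{diamond error} are
\[
\delta^{\wc}(\Phi)=1-\min_{\rho\in\cD(Q)}\sum_j|\tr(\rho F_j)|^2,
\qquad
\delta^{\diamond}(\Phi)=\tfrac12\norm{\Phi-\id}_\diamond .
\]
They satisfy $\delta^{\wc}\le\delta^\diamond\le\sqrt{\delta^{\wc}}$ \cite{FvdG}. The worst-case Bures distance used in \cite{BO,EAB2} is $(1-\sqrt{1-\delta^{\wc}})^{1/2}$. For Hermitian-preserving maps, the diamond norm is attained on a pure state of the input and a reference system \cite[Theorem~3.51]{Wat}.

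We will use Sion's minimax theorem \cite{Sion} in the following form. If $f(x,y)$ is continuous, convex in $x$ and concave in $y$, on a product of convex sets one of which is compact, then $\inf_x\sup_yf=\sup_y\inf_xf$.

\subsection{The error-set model}

Fix a $K$-dimensional code $Q\subseteq\Hin$ with projector $P$, and an error set $\cE=\{E_k\}_{k\in[S]}$ with $E_k:\Hin\to\Hout$.

\begin{definition}[Controlled channels and decoding errors \cite{EAB1,EAB2}]
A channel is \emph{$\cE$-controlled} if it has Kraus operators $\sum_kc_{\alpha,k}E_k$ whose coefficient matrix $(c_{\alpha,k})$ is a contraction. For $*\in\{\wc,\diamond\}$, the channel-adapted and universal errors are
\[
\delta^*_{\opt}(\cE,Q)=\max_{\cN}\min_{\cR}\delta^*(\cR\circ\cN|_{L(Q)}),
\qquad
\delta^*_{\dec}(\cE,Q)=\min_{\cR}\max_{\cN}\delta^*(\cR\circ\cN|_{L(Q)}),
\]
where $\cN$ ranges over the controlled channels and $\cR$ over all channels $L(\Hout)\to L(Q)$. We assume throughout that a controlled channel exists.
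\end{definition}

Put $\ket{c_\alpha}=\sum_kc_{\alpha,k}\ket k$ and $\chi=\sum_\alpha\proj{c_\alpha}$. The channel is then $\cN_\chi(Y)=\sum_{k,l}\chi_{kl}E_kYE_l^\dag$, so the controlled channels are parametrized by the compact convex set
\[
\cX=\{\chi\in L(\C^S):\ 0\preceq\chi\preceq I,\ \cN_\chi\text{ is trace preserving}\}.
\]
Define $\Sigma:Q\otimes\C^S\to\Hout$ by $\Sigma(\ket\psi\otimes\ket k)=E_k\ket\psi$. Then $\cN_\chi(Y)=\Sigma(Y\otimes\chi)\Sigma^\dag$ for $Y\in L(Q)$. The \emph{QEC matrix} and its average over the code are
\[
A=\Sigma^\dag\Sigma=\sum_{k,l}PE_k^\dag E_lP\otimes\ket k\!\bra l,
\qquad
\bar A=I\otimes\tfrac1K\tr_K A ,
\]
where $\tr_K$ and $\tr_S$ denote the partial traces over $Q$ and $\C^S$. For $G\in L(Q\otimes\C^S)$ let
\[
[G]_\chi=\tr_S\big(G(I\otimes\chi)\big)=\sum_\alpha(I\otimes\bra{c_\alpha})\,G\,(I\otimes\ket{c_\alpha})\in L(Q).
\]
For $\chi\in\cX$, trace preservation and $\chi\preceq I$ give, respectively,
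\begin{equation}\label{eq:bracket}
[A]_\chi=I,\qquad\text{and}\qquad 0\preceq[G]_\chi\preceq\tr_SG\quad\text{for all }G\succeq0 .
\end{equation}

We also need the infidelity at a given input. For $\chi\succeq0$, $\rho\in\cD(Q)$ and a recovery map $\cR$, let $F_j$ be Kraus operators of $\cR\circ\cN_\chi|_{L(Q)}$ and put
\begin{equation}\label{eq:loss}
\ell(\cR,\rho,\chi)=\tr\cN_\chi(\rho)-\sum_j|\tr(\rho F_j)|^2
=\sum_j\min_{z_j\in\C}\tr\big(\rho\,(F_j-z_jI)^\dag(F_j-z_jI)\big).
\end{equation}
The minima are attained at $z_j=\tr(\rho F_j)$. If $\psi$ purifies $\rho$, the first sum equals $\bra\psi(\id\otimes\cR\circ\cN_\chi)(\proj\psi)\ket\psi$, so $\ell$ is affine in $\cR$ and linear in $\chi$. The second expression shows that $\ell$ is concave in $\rho$ and nonnegative. In particular, $\ell$ is monotone in $\chi$.

\begin{definition}[Environment-leakage distance \cite{EAB1}]
We set $\zeta(\cE,Q)=\inf_\lambda\norm{\mathcal B_\lambda}_\diamond$, where $\lambda$ ranges over all $S\times S$ matrices,
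\[
\mathcal B_\lambda(Y)=\sum_{k,l}\tr\big((PE_l^\dag E_kP-\lambda_{kl}P)Y\big)\ket k\!\bra l ,
\]
and the norm is the supremum of the output trace norm over states of the input and a reference system.
\end{definition}

Let $\varepsilon^{\wc}_{\dec}=(1-\sqrt{1-\delta^{\wc}_{\dec}})^{1/2}$ be the universal error in Bures distance. The worst-case result of \cite[Theorem~4]{EAB2} is
\begin{equation}\label{eq:old}
\varepsilon^{\wc}_{\dec}\le\sqrt\zeta,\qquad\text{which implies}\qquad
\delta^{\wc}_{\dec}\le2\zeta\quad\text{and}\quad\delta^\diamond_{\dec}\le\sqrt{2\zeta}.
\end{equation}
Picozzi's theorem \cite[Eq.~(3)]{Pic} gives $\delta^\diamond_{\opt}=\delta^{\wc}_{\opt}$.

\begin{remark}\label{rem:rotation}
There is no such equality for universal recovery. Take $Q=\C^2$ and $\cE=\{e^{i\theta\sigma_z},e^{-i\theta\sigma_z}\}$ with $0<\theta\le\pi/4$, and let $\mathcal U_\pm$ be the two unitary channels. Doing nothing gives $\delta^{\wc}_{\dec}\le\max_\rho\ell(\id,\rho,I)=2\sin^2\theta$. On the other hand, $\norm{\cR\circ\mathcal U_\pm-\id}_\diamond=\norm{\cR-\mathcal U_\mp}_\diamond$ and $\norm{\mathcal U_+-\mathcal U_-}_\diamond=2\sin2\theta$, so $\delta^\diamond_{\dec}\ge\frac12\sin2\theta$. Thus a universal infidelity bound does not imply a diamond bound of the same order.
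\end{remark}

\section{Universal error-set recovery maps}\label{sec:universal}

In this section we introduce a family of recovery maps indexed by a contraction $Z$ and bound their error in terms of one operator. An explicit choice of $Z$ then gives the sharp leakage bound, and the best choice of $Z$ gives the two-sided conditions.

\subsection{Filtered Petz maps}

Let $\Sigma=U\sqrt A$ be the polar decomposition, so that $U^\dag\Sigma=\sqrt A$. Fix any $\rho_Q\in\cD(Q)$.

\begin{definition}[Filtered Petz map]
For a contraction $Z$ on $Q\otimes\C^S$, define the channel
\[
\cR_Z(Y)=\tr_S\big(ZU^\dag YUZ^\dag\big)+\tr\big((I-UZ^\dag ZU^\dag)Y\big)\rho_Q .
\]
\end{definition}

For $Z=I$ this is the polar form of the error-set Petz map \cite[Sec.~4.1]{EAB2}. Unitary modifications of the Petz map of a similar kind are used in \cite{WGKZ} to optimize the average-case fidelity for one channel.

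Let $B=I\otimes\lambda$ with $\lambda\succeq0$, and put
\begin{equation}\label{eq:G}
G=A+B-2\sqrt B\,Z\sqrt A .
\end{equation}
Its Hermitian part is positive semidefinite, since
\begin{equation}\label{eq:ReG}
\re G=(Z\sqrt A-\sqrt B)^\dag(Z\sqrt A-\sqrt B)+\sqrt A\,(I-Z^\dag Z)\sqrt A .
\end{equation}
The next proposition shows that $\re G$ controls the infidelity, while the whole of $G$ controls the diamond error.

\begin{prop}\label{prop:filter}
For every $\chi\in\cX$ and $\rho\in\cD(Q)$,
\begin{align}
\ell(\cR_Z,\rho,\chi)&\le\re\tr\big(G(\rho\otimes\chi)\big),\label{eq:filterwc}\\
\delta^\diamond(\cR_Z\circ\cN_\chi|_{L(Q)})&\le\tfrac12\norm{[\re G]_\chi}_\infty+\tfrac12\norm{[G]_\chi}_\infty .\label{eq:filterdia}
\end{align}
\end{prop}

\begin{proof}
Let $\psi,\phi$ be unit vectors of a reference system together with $Q$, and let $\sigma=(\id\otimes\cR_Z\circ\cN_\chi)(\proj\psi)$. We omit identities on the reference. Define vectors in $\C^S$ by
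\[
\xi_\alpha=(\bra\phi\otimes I)\,Z\sqrt A\,(\ket\psi\otimes\ket{c_\alpha}),
\qquad
\eta_\alpha=\braket{\phi|\psi}\sqrt\lambda\ket{c_\alpha}.
\]
Dropping the second term of $\cR_Z$ and using $\norm{\xi_\alpha-\eta_\alpha}^2\ge0$, we get
\[
\bra\phi\sigma\ket\phi\ge\sum_\alpha\norm{\xi_\alpha}^2
\ge\sum_\alpha\big(2\re\braket{\eta_\alpha|\xi_\alpha}-\norm{\eta_\alpha}^2\big)
=\re\Big(\braket{\psi|\phi}\bra\phi\big[2\sqrt BZ\sqrt A-B\big]_\chi\ket\psi\Big),
\]
because $[B]_\chi=\tr(\lambda\chi)I$. Since $[A]_\chi=I$, it follows that
\begin{equation}\label{eq:test}
\bra\phi\big(\proj\psi-\sigma\big)\ket\phi\le\re\Big(\braket{\psi|\phi}\bra\phi[G]_\chi\ket\psi\Big).
\end{equation}
Taking $\phi=\psi$ to be a purification of $\rho$ proves \eqref{eq:filterwc}.

For \eqref{eq:filterdia}, write $\proj\phi=\frac12(I+J)$, where $J$ is a unitary reflection. The right-hand side of \eqref{eq:test} is then $\frac12\bra\psi[\re G]_\chi\ket\psi+\frac12\re\bra\psi J[G]_\chi\ket\psi$, which is at most the right-hand side of \eqref{eq:filterdia}. The operator $\proj\psi-\sigma$ is traceless and has at most one positive eigenvalue. Hence the maximum over $\phi$ of the left-hand side of \eqref{eq:test} is $\frac12\norm{\proj\psi-\sigma}_1$. Maximizing over $\psi$ completes the proof.
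\end{proof}

\subsection{A sharp bound in terms of the environment leakage}

By Lemma~\ref{lem:sdp} in the appendix, there are Hermitian operators $\lambda\in L(\C^S)$ and $D_0\in L(Q\otimes\C^S)$ such that
\begin{equation}\label{eq:cert}
-D_0\preceq A-I\otimes\lambda\preceq D_0,\qquad \tr_SD_0\preceq\zeta(\cE,Q)\,I .
\end{equation}
They can be found by minimizing $\norm{\tr_SD_0}_\infty$, which is a semidefinite program. The definition of $\zeta$ does not require $\lambda\succeq0$, so let $\lambda=\lambda_+-\lambda_-$ be the decomposition into positive and negative parts. Put $B=I\otimes\lambda_+$ and $D=D_0+I\otimes\lambda_-$, and define
\begin{equation}\label{eq:Z}
M=\tfrac12(A+B+D),\qquad C=\sqrt B\,M^{-1}\sqrt A,\qquad Z=2C(I+C^\dag C)^{-1},
\end{equation}
where $M$ is inverted on its support.

\begin{theorem}\label{th:main}
Let $Q$ be a code and $\cE$ a finite error set on finite-dimensional spaces. With $Z$ given by \eqref{eq:Z}, every $\cE$-controlled channel $\cN$ satisfies
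\[
\tfrac12\norm{\cR_Z\circ\cN|_{L(Q)}-\id}_\diamond\le\zeta(\cE,Q).
\]
In particular, $\delta^{\wc}_{\dec}(\cE,Q)\le\delta^\diamond_{\dec}(\cE,Q)\le\zeta(\cE,Q)$.
\end{theorem}

The proof rests on the following lemma. For $H\succeq0$ we write $\norm u_H^2=\bra uH\ket u$.

\begin{lemma}\label{lem:key}
Let $A,B\succeq0$ and $D$ be any matrices with $-D\preceq A-B\preceq D$, and define $Z$ by \eqref{eq:Z}. Then $Z$ is a contraction, and $G=A+B-2\sqrt BZ\sqrt A$ satisfies
\[
|\bra vG\ket u|\le\norm v_D\norm u_D\qquad\text{for all vectors }u,v .
\]
\end{lemma}

With $D=|A-B|$, taking the trace recovers the Bures-distance form of the Powers--St{\o}rmer inequality \cite{PS}. Normalizing by a common majorant $M$ is a known device in proofs of that inequality; see, e.g., \cite{Frob}. What we need in addition is that the bound holds at the operator level and includes the anti-Hermitian part of $G$.

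\begin{proof}
The singular values of $Z$ have the form $2x/(1+x^2)\le1$, so $Z$ is a contraction. The hypothesis gives $A,B\preceq M$ and $0\preceq D\preceq2M$. All the operators are therefore supported on the support of $M$, and we may assume that $M$ is invertible. Let $a,b,d,g$ be the images of $A,B,D,G$ under $Y\mapsto M^{-1/2}YM^{-1/2}$. Then
\[
0\preceq a,b\preceq I,\qquad d=(I-a)+(I-b),
\]
and it suffices to prove that $|\bra vg\ket u|\le\norm v_d\norm u_d$.

The matrix $I+ba$ is invertible because $ba$ has nonnegative spectrum. Put $\alpha=\sqrt AM^{-1/2}$. Then $\alpha^\dag\alpha=a$, $C^\dag C=\alpha b\alpha^\dag$ and $M^{-1/2}\sqrt BC=b\alpha^\dag$. Since $(I+\alpha b\alpha^\dag)^{-1}\alpha=\alpha(I+ba)^{-1}$,
\[
g=a+b-4b\alpha^\dag(I+\alpha b\alpha^\dag)^{-1}\alpha=a+b-4ba(I+ba)^{-1}.
\]
Given $u$, let $y=(I+ba)^{-1}u$ and $r=y-bay=(I-a)y+(I-b)ay$. Then
\[
gu=2r-du=(I-a)(2y-u)+(I-b)(2ay-u).
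\]
By the Cauchy--Schwarz inequality,
\begin{align*}
|\bra vg\ket u|^2&\le\norm v_d^2\Big(\norm{2y-u}_{I-a}^2+\norm{2ay-u}_{I-b}^2\Big)\\
&=\norm v_d^2\Big(\norm u_d^2+4\norm y_{I-a}^2+4\norm{ay}_{I-b}^2-4\re\braket{u|r}\Big).
\end{align*}
Finally, $u=y+bay$, $a^2\preceq a$ and $b^2\preceq b$, so
\[
\re\braket{u|r}=\norm y^2-\norm{bay}^2=\norm y^2_{I-a^2}+\norm{ay}^2_{I-b^2}\ge\norm y_{I-a}^2+\norm{ay}_{I-b}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\nu=\tr\lambda_-$. We will bound the two norms in \eqref{eq:filterdia} by $\zeta-\nu$ and $\zeta+\nu$. Since $A-B=(A-I\otimes\lambda)-I\otimes\lambda_-$, \eqref{eq:cert} gives $-D\preceq A-B\preceq D$, and Lemma~\ref{lem:key} applies. Fix $\chi\in\cX$.

For $u,v\in Q$, the lemma and the Cauchy--Schwarz inequality give
\[
|\bra v[G]_\chi\ket u|\le\sum_\alpha\norm{v\otimes c_\alpha}_D\norm{u\otimes c_\alpha}_D\le\norm v_{[D]_\chi}\norm u_{[D]_\chi}.
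\]
Hence, by \eqref{eq:bracket} and \eqref{eq:cert},
\begin{equation}\label{eq:plus}
\norm{[G]_\chi}_\infty\le\norm{\tr_SD}_\infty\le\zeta+\nu .
\end{equation}

Next let $\Pi$ be the projector onto the support of $B$, and let $\Pi^\perp=I-\Pi$. Both act only on $\C^S$. The lemma gives $\re G\preceq D$, so
\[
\Pi(\re G)\Pi\preceq\Pi D\Pi=\Pi D_0\Pi .
\]
Since $\Pi^\perp\sqrt B=0$, \eqref{eq:cert} gives
\[
\Pi^\perp(\re G)\Pi^\perp=\Pi^\perp A\Pi^\perp\preceq\Pi^\perp D_0\Pi^\perp-I\otimes\lambda_- .
\]
The off-diagonal blocks of any operator with respect to $\Pi,\Pi^\perp$ vanish under $\tr_S$. Adding the last two displays therefore yields $\tr_S\re G\preceq\tr_SD_0-\nu I$. By \eqref{eq:ReG} and \eqref{eq:bracket},
\begin{equation}\label{eq:minus}
\norm{[\re G]_\chi}_\infty\le\zeta-\nu .
\end{equation}
Substituting \eqref{eq:plus} and \eqref{eq:minus} into \eqref{eq:filterdia} proves the theorem.
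\end{proof}

In the normalization of \eqref{eq:old}, the infidelity part of the theorem reads as follows.

\begin{cor}\label{cor:bures}
If $\zeta=\zeta(\cE,Q)\le1$, then $\varepsilon^{\wc}_{\dec}(\cE,Q)\le\big(1-\sqrt{1-\zeta}\big)^{1/2}$.
\end{cor}

This bound is strictly below $\sqrt\zeta$ for $0<\zeta<1$, and is asymptotic to $\sqrt{\zeta/2}$ as $\zeta\to0$. Letting $K\to\infty$ in the next proposition shows that Theorem~\ref{th:main} and Corollary~\ref{cor:bures} are the best bounds that depend only on $\zeta\in[0,1]$, even for channel-adapted recovery.

\begin{prop}\label{prop:erasure}
For every $K\ge2$ and $p\in[0,1]$ there are a $K$-dimensional code and an error set with $\zeta=p$ and $\delta^{\wc}_{\opt}\ge(1-K^{-2})p$.
\end{prop}

\begin{proof}
Take $Q=\Hin=\C^K$ and the Kraus set of the erasure channel: $E_j=\sqrt p\ket\bot\!\bra j$ for $j\in[K]$, and $E_K=\sqrt{1-p}\,I$. This channel is controlled. Its composition with any recovery map contains a constant channel with weight $p$, and a constant channel has squared entanglement fidelity $K^{-2}$ at the input $I/K$. This gives the bound on $\delta^{\wc}_{\opt}$.

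We have $A=(1-p)I\otimes\proj K+pK\Pi_1$, where $\Pi_1$ projects onto $K^{-1/2}\sum_{j\in[K]}\ket{j,j}$. Taking $\lambda=(1-p)\proj K$ in Lemma~\ref{lem:sdp}(i) gives $\zeta\le p$. For the converse, let $\Pi_0=I\otimes\sum_{j\in[K]}\proj j$. The contraction $Y=\Pi_1-(\Pi_0-\Pi_1)/(K^2-1)$ has $\tr_KY=0$. So $\frac1K\norm{A-I\otimes\lambda}_1\ge\frac1K\tr(YA)=p$ for every $\lambda$, and $\zeta\ge p$.
\end{proof}

\subsection{Necessary and sufficient conditions}

The leakage distance takes into account the constraint $\chi\preceq I$, but not the rest of the structure of $\cX$. We now define parameters that do.

\begin{definition}[Universal leakage parameters]
For $\omega\in L(Q\otimes\C^S)$, let
\[
\beta(\omega)=\re\tr\big((A+\bar A)\omega\big)-2\big\|\sqrt A\,\omega\sqrt{\bar A}\big\|_1 .
\]
For $*\in\{\wc,\diamond\}$, set $\zU^*(\cE,Q)=\max_{\omega\in\Omega^*}\beta(\omega)$, where
\[
\Omega^{\wc}=\conv\{\rho\otimes\chi:\rho\in\cD(Q),\ \chi\in\cX\},\qquad
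\Omega^{\diamond}=\conv\{Y\otimes\chi:Y\in L(Q),\ \norm Y_1\le1,\ \chi\in\cX\}.
\]
\end{definition}

These formulas involve no recovery map, although we do not claim that they can be evaluated efficiently. The next theorem extends the single-channel near-optimality estimate of B\'eny and Oreshkov \cite{BO} to universal recovery.

\begin{theorem}\label{th:twosided}
For every code $Q$ and error set $\cE$, and for $*\in\{\wc,\diamond\}$,
\[
\tfrac14\,\zU^*(\cE,Q)\le\delta^*_{\dec}(\cE,Q)\le\zU^*(\cE,Q).
\]
The upper bound is achieved by a filtered Petz map.
\end{theorem}

\begin{proof}
Let $G_Z$ be the operator \eqref{eq:G} with $B=\bar A$. Trace-norm duality gives
\begin{equation}\label{eq:betamin}
\beta(\omega)=\min_{\norm Z_\infty\le1}\re\tr(G_Z\,\omega).
\end{equation}
By the minimax theorem and \eqref{eq:ReG},
\begin{equation}\label{eq:primal}
\zU^{\wc}=\min_Z\max_{\chi\in\cX}\norm{[\re G_Z]_\chi}_\infty,\qquad
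\zU^{\diamond}=\min_Z\max_{\chi\in\cX}\norm{[G_Z]_\chi}_\infty .
\end{equation}
The upper bounds now follow from Proposition~\ref{prop:filter}.

For the lower bounds, let $\cR$ be any recovery map, let $V_\cR$ be a Stinespring isometry for it, and put $T=V_\cR\Sigma$. Let $W$ be uniform over the $K^2$ Weyl unitaries on $Q$, and put $T_W=(W^\dag\otimes I)T(W\otimes I)$. Then $T^\dag T=A$ and $\Ex\,T_W^\dag T_W=\bar A$. The polar decompositions of the block columns $(T/K)_W$ and $(T_W/K)_W$ show that $\Ex\,T_W^\dag T=\sqrt{\bar A}\,Z\sqrt A$ for some contraction $Z$, which does not depend on $\chi$.

Fix $\chi\in\cX$ and let $\Phi=\cR\circ\cN_\chi|_{L(Q)}$. We have $[T_W^\dag T]_\chi=W^\dag\Phi^\dag(W)$ and $[A]_\chi=[\bar A]_\chi=I$. Therefore
\begin{equation}\label{eq:twirl}
[G_Z]_\chi=2\,\Ex\,W^\dag\big(W-\Phi^\dag(W)\big).
\end{equation}
It follows that $\norm{[G_Z]_\chi}_\infty\le2\norm{\Phi-\id}_\diamond=4\delta^\diamond(\Phi)$.

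Now let $V=\sum_jF_j\otimes\ket j$ be a Stinespring isometry for $\Phi$, and let $V_W=(W^\dag\otimes I)VW$. Since $V_W^\dag V=W^\dag\Phi^\dag(W)$, \eqref{eq:twirl} gives
\[
[\re G_Z]_\chi=\Ex\,(V-V_W)^\dag(V-V_W).
\]
Apply the minimax theorem to the last expression in \eqref{eq:loss}, with $z=(z_j)$ in the unit ball. It yields a vector $z$ with $\norm{V-I\otimes\ket z}_\infty^2=\delta^{\wc}(\Phi)$. The operator $V_W$ is at the same distance from $I\otimes\ket z$, so $\norm{[\re G_Z]_\chi}_\infty\le4\delta^{\wc}(\Phi)$. Maximizing over $\chi$ and minimizing over $\cR$, we obtain both lower bounds from \eqref{eq:primal}.
\end{proof}

Remark~\ref{rem:gap} below gives examples in which $\zU^\diamond\to0$ while $\zeta\to\infty$.

\section{Universal versus channel-adapted recovery}\label{sec:price}

The convex hull in $\Omega^{\wc}$ allows the input state to be correlated with the channel. For channel-adapted recovery, only the products $\rho\otimes\chi$ matter. Indeed, the minimax theorem, \eqref{eq:filterwc} and \eqref{eq:betamin} give
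\begin{equation}\label{eq:opt}
\delta^{\wc}_{\opt}=\max_{\chi\in\cX}\max_{\rho}\min_\cR\ell(\cR,\rho,\chi)\le\max_{\chi\in\cX}\max_\rho\beta(\rho\otimes\chi).
\end{equation}
In this section we determine how much the correlation can cost in worst-case infidelity. Recall from \cite[Theorem~2]{EAB2} that universality costs nothing in the average case. The contrast is analogous to the one between maximal and average error for arbitrarily varying channels \cite{Ahl}.

\subsection{General error sets}

\begin{theorem}\label{th:price}
For every $K$-dimensional code $Q$ and every set $\cE$ of $S$ errors,
\[
\delta^{\wc}_{\opt}(\cE,Q)\le\delta^{\wc}_{\dec}(\cE,Q)\le\min\{K,S\}\;\delta^{\wc}_{\opt}(\cE,Q).
\]
For every $K,S\ge2$, the factor $\min\{K,S\}$ cannot be replaced by a smaller number.
\end{theorem}

\begin{proof}
The first inequality is immediate from the definitions.

\smallskip\noindent\textbf{Step 1: The factor $K$.}
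As in \cite[Theorem~2]{EAB2}, the minimax theorem in $(\cR,\chi)$ gives one $\cR$ with $\ell(\cR,I/K,\chi)\le\delta^{\wc}_{\opt}$ for all $\chi\in\cX$. Since $\rho\preceq I$, \eqref{eq:loss} gives $\ell(\cR,\rho,\chi)\le K\,\ell(\cR,I/K,\chi)$.

\smallskip\noindent\textbf{Step 2: The factor $S$.}
We use the maximal-determinant argument of Kiefer and Wolfowitz \cite{KW}. Restrict to the span of the supports of all $\chi\in\cX$, and let $\chi_*\in\cX$ maximize the determinant there. This determinant is positive because $\cX$ is convex. Differentiating $\log\det$ in the direction $\chi-\chi_*$ gives $\tr(\chi_*^{-1}\chi)\le S$, so $\chi\preceq S\chi_*$ for all $\chi\in\cX$. If $\cR$ is an optimal recovery map for $\cN_{\chi_*}$, then $\ell(\cR,\rho,\chi)\le S\,\ell(\cR,\rho,\chi_*)\le S\,\delta^{\wc}_{\opt}$.

\smallskip\noindent\textbf{Step 3: An example with small channel-adapted error.}
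Let $m=\min\{K,S\}$ and $0<\mu<1$. Take $Q=\Hin=\C^K$, $\Hout=\C^K\otimes\C^S$, and
\begin{equation}\label{eq:example}
A=I+\mu\sum_{i,j\in[m],\ i\ne j}\ket{i,i}\!\bra{j,j},\qquad E_k\ket\psi=\sqrt A\,(\ket\psi\otimes\ket k).
\end{equation}
The QEC matrix is $A\succeq(1-\mu)I$, and $\bar A=I$. The condition $[A]_\chi=I$ shows that $\cX$ consists of the states $\chi$ with $\chi_{ij}=0$ for all distinct $i,j\in[m]$.

Fix $\omega=\rho\otimes\chi$ with $\chi\in\cX$. Its compression to $\Span\{\ket{i,i}\}_{i\in[m]}$ is diagonal, with entries $w_i=\rho_{ii}\chi_{ii}$, and $\sum_i\sqrt{w_i}\le1$ by the Cauchy--Schwarz inequality. Let $\theta_{ij}=w_i/(w_i+w_j)$, with $\theta_{ij}=\frac12$ if $w_i=w_j=0$, and put $\Theta=\mu\sum_{i\ne j}\theta_{ij}\ket{i,i}\!\bra{j,j}$. Then $A-I=\Theta+\Theta^\dag$ and
\[
\tr(\Theta\omega\Theta^\dag)=\mu^2\sum_{i\ne j}\theta_{ij}^2w_j
=\mu^2\sum_{i<j}\theta_{ij}w_j
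\le\frac{\mu^2}2\sum_{i<j}\sqrt{w_iw_j}\le\frac{m-1}{4m}\,\mu^2 .
\]
By \eqref{eq:opt} and Lemma~\ref{lem:beta}(ii),
\begin{equation}\label{eq:optex}
\delta^{\wc}_{\opt}\le\frac{m-1}{m}\cdot\frac{\mu^2}{(1+\sqrt{1-\mu})^2}=\frac{m-1}{4m}\,\mu^2+O(\mu^3).
\end{equation}

\smallskip\noindent\textbf{Step 4: Its universal error.}
Let $\Gamma$ be the block of $\sqrt A$ on the invariant subspace $\Span\{\ket{i,i}\}_{i\in[m]}$. By symmetry, all its diagonal entries equal
\[
\gamma=\frac{\tr\Gamma}m=\frac{\sqrt{1+(m-1)\mu}+(m-1)\sqrt{1-\mu}}m=1-\frac{m-1}8\,\mu^2+O(\mu^3),
\]
where $m$ is fixed. We have $E_i\ket i=\Gamma\ket{i,i}$ and $\Gamma\proj{i,i}\Gamma\preceq\gamma\Gamma$. Hence every recovery map satisfies
\[
\frac1m\sum_{i\in[m]}\bra i\cR\big(E_i\proj iE_i^\dag\big)\ket i\le\frac\gamma m\tr\cR(\Gamma)=\gamma^2 .
\]
Each $E_i$ is an isometry and defines a controlled channel, so $\delta^{\wc}_{\dec}\ge1-\gamma^2=\frac{m-1}4\mu^2+O(\mu^3)$. Comparing with \eqref{eq:optex} and letting $\mu\to0$ completes the proof.
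\end{proof}

\begin{remark}[Small leakage is not necessary]\label{rem:gap}
In \eqref{eq:example} take $K=S=m$ and $\mu=m^{-1/2}$, and consider the $m^2$ isometries $E_k\otimes\ket j$ with $k,j\in[m]$. Their QEC matrix is $A\otimes I_m$, and every controlled channel has $\tr\chi=1$. With $\ket e=\sum_i\ket{i,i}$ we have
\[
(\sqrt A-I)^2\preceq|A-I|\preceq\mu\,(\proj e+I),
\]
and $[\proj e]_{\chi'}=(\chi')^T\preceq I$ for every state $\chi'$ on $\C^m$. Taking $Z=I$ in \eqref{eq:primal} thus gives $\zU^\diamond\le2/\sqrt m$. In contrast, Lemma~\ref{lem:sdp}(i) with $\rho=I/m$ gives $\zeta\ge\frac12\norm{A-I}_1=(m-1)/\sqrt m$. The worst-case Petz bound of \cite[Sec.~4.2]{EAB2}, which here is $\|\sqrt A-I\|_\infty/\sqrt2$, also tends to infinity.
\end{remark}

\subsection{Pauli error sets}

Let $\cE_t$ be the set of Hermitian Pauli operators of weight at most $t$ on $n$ qubits, one for each Pauli string. Trace preservation forces $\tr\chi=1$, so every channel with Kraus operators in $\Span(\cE_t)$ is controlled \cite{EAB1}. The approximate distance of \cite{EAB1} is defined through the channel-adapted error for these sets. We show that a large approximate distance does not by itself provide a universal recovery map.

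\begin{theorem}\label{th:pauli}
Let $1\le s\le t$, let $d$ be a power of two, and let $b$ be an integer with $1\le b\le d+1$ and $bd\le\binom ns$. Suppose that $k=n-\lceil\log_2|\cE_{2s+2t}|\rceil$ is at least $\log_2d$. Then there is an $n$-qubit code $Q$ of dimension $b2^k$ with
\[
\delta^{\wc}_{\opt}(\cE_t,Q)\le\frac1{\sqrt d}\Big(1+\frac{2t}s\Big)^s\Big(1+\frac{2s}t\Big)^t
\qquad\text{and}\qquad
\delta^{\wc}_{\dec}(\cE_s,Q)\ge1-\frac1b .
\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: The code.}
We start with the quantum Gilbert--Varshamov argument \cite{CRSS}. A fixed nonidentity Pauli operator commutes with a uniformly random stabilizer group of rank $n-k$ with probability at most $2^{k-n}$. There are fewer than $2^{n-k}$ such operators in $\cE_{2s+2t}$. Hence some $2^k$-dimensional stabilizer code $Q_0$, with projector $P_0$, satisfies
\begin{equation}\label{eq:pure}
P_0WP_0=\tau(W)P_0\qquad\text{for all }W\in\Span(\cE_{2s+2t}),
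\end{equation}
where $\tau=2^{-n}\tr$. Identify $Q_0$ with $\C^d\otimes\cL$. Choose $bd$ strings $x\in\mathbb F_2^n$ of weight $s$, and use them to index the vectors $v_x$ of $b$ mutually unbiased bases of $\C^d$ \cite{WF}. Thus $|\braket{v_x|v_y}|\le d^{-1/2}$ for $x\ne y$. Let $Q$ be the image of the encoding
\[
\ket x\otimes\ket\phi\longmapsto\mathsf X^x\big(\ket{v_x}\otimes\ket\phi\big),\qquad\phi\in\cL,
\]
where $\mathsf X^x$ flips the qubits in the support of $x$. By \eqref{eq:pure} this encoding is an isometry, so $\dim Q=b2^k$.

\smallskip\noindent\textbf{Step 2: Universal recovery.}
Fix a unit vector $\phi\in\cL$, and let $\psi_x$ be the encoding of $\ket x\otimes\ket\phi$. These $bd$ codewords are orthonormal, but the vectors $\mathsf X^x\psi_x$ all lie in the $d$-dimensional space $\C^d\otimes\ket\phi$. Let $\Pi$ be its projector. For every $\cR$,
\[
\sum_x\bra{\psi_x}\cR\big(\mathsf X^x\proj{\psi_x}\mathsf X^x\big)\ket{\psi_x}\le\tr\cR(\Pi)=d .
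\]
Some term is therefore at most $1/b$. Since $\mathsf X^x\in\cE_s$, the second claim follows.

\smallskip\noindent\textbf{Step 3: Channel-adapted recovery.}
By \eqref{eq:pure}, the QEC matrix for $\cE_t$ is
\[
A=I+\sum_{x\ne y}\ \sum_{E,F\in\cE_t}\braket{v_x|v_y}\,\tau(\mathsf X^xEF\mathsf X^y)\;\ket x\!\bra y\otimes I_\cL\otimes\ket E\!\bra F ,
\]
so $\bar A=I$. Write $E\propto\mathsf X^u\mathsf Z^z$ and $F\propto\mathsf X^{u'}\mathsf Z^{z'}$. The trace has modulus one if $z=z'$ and $x+u=y+u'$, and vanishes otherwise.

Fix $\omega=\rho\otimes\chi$ with $\chi\in\cX$. Both $p_x=\tr\big(\rho(\proj x\otimes I_\cL)\big)$ and $q_{u,z}=\bra E\chi\ket E$ are probability distributions; we set $q_{u,z}=0$ outside $\cE_t$. H\"older's inequality gives
\[
\norm{\sqrt\omega\,\big(\ket x\!\bra y\otimes I_\cL\otimes\ket E\!\bra F\big)\sqrt\omega}_1\le\sqrt{p_x\,q_{u,z}\,p_y\,q_{u',z'}} .
\]
For $\xi$ uniform in $\mathbb F_2^n$, define $f(\xi)=\sum_x\sqrt{p_x}\,(-1)^{x\cdot\xi}$ and $h_z(\xi)=\sum_u\sqrt{q_{u,z}}\,(-1)^{u\cdot\xi}$. By Lemma~\ref{lem:beta}(i) and the triangle inequality,
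\begin{equation}\label{eq:fourier}
\beta(\omega)\le\frac1{\sqrt d}\sum_z\ \sum_{x+u=y+u'}\sqrt{p_x\,q_{u,z}\,p_y\,q_{u',z}}=\frac1{\sqrt d}\sum_z\Ex\big[f^2h_z^2\big].
\end{equation}
The hypercontractive inequality \cite[Theorem~9.21]{OD} states that $(\Ex|h|^{r})^{2/r}\le(r-1)^{\deg h}\,\Ex h^2$ for every real function $h$ on $\mathbb F_2^n$ and every $r\ge2$, where $\deg$ is the Fourier degree. Here $\deg f\le s$ and $\deg h_z\le t$. Take $r=2+2t/s$ and $r'=2+2s/t$, so that $2/r+2/r'=1$. By H\"older's inequality,
\[
\Ex\big[f^2h_z^2\big]\le(\Ex|f|^r)^{2/r}(\Ex|h_z|^{r'})^{2/r'}\le(r-1)^s(r'-1)^t\,\Ex f^2\;\Ex h_z^2 .
\]
Since $\Ex f^2=\sum_z\Ex h_z^2=1$, the first claim follows from \eqref{eq:opt} and \eqref{eq:fourier}.
\end{proof}

\begin{cor}\label{cor:pauli}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge256$ and $t=\lfloor n/256\rfloor$, there is an $n$-qubit code of rate at least $0.85$ with
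\[
\delta^{\wc}_{\opt}(\cE_t,Q)\le(4/5)^t\qquad\text{and}\qquad\delta^{\wc}_{\dec}(\cE_t,Q)\ge1-2^{-t}.
\]
\item[(b)] For every sequence $1\le t=o(\sqrt n)$, there are $n$-qubit codes of rate tending to one with $\delta^{\wc}_{\opt}(\cE_t,Q)\to0$ and $\delta^{\wc}_{\dec}(\cE_1,Q)\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), take $s=t$, $d=2^{7t}$ and $b=2^t$. Then $\binom nt\ge(n/t)^t\ge bd$, and $9\cdot2^{-7/2}<4/5$. The entropy bound for Hamming balls gives $\log_2|\cE_{4t}|\le n\big(H_2(\frac1{64})+\frac1{64}\log_23\big)<0.141\,n$, where $H_2$ is the binary entropy. Hence $k\ge0.85\,n\ge7t$.

For (b), take $s=1$, let $d$ be the least power of two with $d\ge t\sqrt n$, and let $b=\lfloor n/d\rfloor$. Then $b\le d$, $b\to\infty$ and $k=n-O(t\log n)$. The channel-adapted error is at most $e^2(2t+1)/\sqrt d$, which tends to zero.
\end{proof}

The same separations hold in diamond distance, because $\delta^\diamond_{\opt}=\delta^{\wc}_{\opt}$ by \cite{Pic} and $\delta^\diamond_{\dec}\ge\delta^{\wc}_{\dec}$.

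\appendix
\section{Technicalities and auxiliary results}\label{app:aux}

On $L(Q\otimes\C^S)$ define the norm
\[
\norm H_\star=\max_{\rho\in\cD(Q)}\norm{(\sqrt\rho\otimes I)H(\sqrt\rho\otimes I)}_1 .
\]
The first lemma specializes the standard semidefinite description of the diamond norm \cite[Sec.~3.3]{Wat}. The factor-two estimate in it is from \cite{EAB1}. We include a proof for completeness.

\begin{lemma}\label{lem:sdp}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\zeta(\cE,Q)=\min_\lambda\norm{A-I\otimes\lambda}_\star$, and the minimum is attained at a Hermitian $\lambda$. Moreover, $\|A-\bar A\|_\star\le2\zeta(\cE,Q)$.
\item[(ii)] For every Hermitian $H$ there is $D$ with $-D\preceq H\preceq D$ and $\tr_SD\preceq\norm H_\star I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\mathcal B_\lambda(Y)=\mathcal B_\lambda(PYP)$, and by convexity, it suffices to consider pure inputs supported on $Q$ and the reference. In an orthonormal basis of $Q$, the Choi matrix of $\mathcal B_\lambda|_{L(Q)}$ is $A^T-I\otimes\lambda$. Up to an isometry on the reference, the outputs on pure inputs are therefore the operators $(\sqrt\rho\otimes I)(A^T-I\otimes\lambda)(\sqrt\rho\otimes I)$. Transposing gives $\norm{\mathcal B_\lambda}_\diamond=\|A-I\otimes\lambda^T\|_\star$.

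The distance to a finite-dimensional subspace is attained. Since $\|H^\dag\|_\star=\norm H_\star$, we may replace $\lambda$ by $\re\lambda$. The norm is also invariant under conjugation by unitaries on $Q$. Averaging over them gives $\|\bar A-I\otimes\lambda\|_\star\le\norm{A-I\otimes\lambda}_\star$, and the last claim follows from the triangle inequality.

(ii) Call $D$ feasible if $-D\preceq H\preceq D$. Every feasible $D$ is positive semidefinite. For invertible $\rho$, let $R=\sqrt\rho\otimes I$. Then $D=R^{-1}|RHR|R^{-1}$ is feasible, and $\tr(\rho\tr_SD)=\norm{RHR}_1\le\norm H_\star$. Every state is dominated by $1+\epsilon$ times an invertible state, for each $\epsilon>0$. So $\inf_D\tr(\rho\tr_SD)\le\norm H_\star$ for all $\rho$, and the minimax theorem gives $\inf_D\norm{\tr_SD}_\infty\le\norm H_\star$. The infimum is attained because the sublevel sets are compact.
\end{proof}

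\begin{lemma}\label{lem:beta}
Let $\omega\succeq0$.
\begin{enumerate}
\item[(i)] We have $\beta(\omega)\le\|\sqrt\omega\,(A-\bar A)\sqrt\omega\|_1$.
\item[(ii)] Suppose that $\bar A=I$, that $A\succeq a^2I$ for a number $a\ge0$, and that $A-I=\Theta+\Theta^\dag$. Then
\[
\beta(\omega)\le\frac4{(1+a)^2}\,\tr(\Theta\omega\Theta^\dag).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\sigma=\sqrt\omega A\sqrt\omega$ and $\bar\sigma=\sqrt\omega\bar A\sqrt\omega$. The polar decompositions of $\sqrt A\sqrt\omega$ and $\sqrt{\bar A}\sqrt\omega$ give $\|\sqrt A\,\omega\sqrt{\bar A}\|_1=\|\sqrt\sigma\sqrt{\bar\sigma}\|_1\ge\tr(\sqrt\sigma\sqrt{\bar\sigma})$. Hence $\beta(\omega)\le\|\sqrt\sigma-\sqrt{\bar\sigma}\|_2^2$. This is at most $\norm{\sigma-\bar\sigma}_1$ by the Powers--St{\o}rmer inequality \cite{PS}.

(ii) Choose a unitary $V$ such that $T=V\sqrt A$ satisfies $T\omega=|\sqrt A\,\omega|=\sqrt{\omega A\omega}$. Operator monotonicity of the square root gives $T\omega\succeq a\omega$. Let $N=T-I$. Then
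\[
N\omega=\omega N^\dag,\qquad\tr(N\omega N^\dag)=\beta(\omega),\qquad A-I=N+N^\dag T .
\]
Since $T$ and $N$ commute,
\[
\tr\big((A-I)N\omega\big)=\tr(N\omega N^\dag)+\tr(N^\dag N\,T\omega)\ge(1+a)\,\beta(\omega).
\]
The left-hand side also equals $\tr(\Theta\omega N^\dag)+\tr(N\omega\Theta^\dag)$. By the Cauchy--Schwarz inequality this is at most $2\sqrt{\beta(\omega)\tr(\Theta\omega\Theta^\dag)}$, and the claim follows.
\end{proof}

\end{document}
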